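# The Worst-Case Strength of k-Period Relaxations for Big-Bucket Lot-Sizing Problems: Zero Setup Case

Claude

*Autonomous unpublished manuscript*

Two-period relaxations give strong bounds for big-bucket lot-sizing in experiments, and Doostmohammadi and Akartunalı asked how their study extends to $k$ periods. We analyze the worst-case strength of the full $k$-period closure for one machine and zero setup times. Let there be $N$ items and $T$ periods, and let $F$ be the sum over the items of their largest setup costs. For every feasible instance and every $0<\delta\le1$, some plan uses at most $1+\delta$ times the capacity of each period and costs at most the $k$-period bound plus $\big(O(N^3\delta^{-1}\log 2k)\big)^N F\lceil T/k\rceil$. This error does not depend on demands, capacities or holding costs. For odd $N\ge5$, small $\delta$ and large $k$, the rate $1/k$ is optimal up to logarithms, and a factor $\delta^{-\Omega(N)}$ is unavoidable. Without extra capacity, convergence uniform in the horizon fails: three items and $112k$ periods suffice for a constant relative gap. Both negative results use time-varying costs. They hold against all valid inequalities whose setup variables come from at most $k$ periods, consecutive or not.

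Key words: Lot-Sizing; Integer Programming; Convex Hull Closures; Integrality Gap.

Mathematics Subject Classification: 90B30; 90C11; 90C57.

---

## 1. Introduction

A successful way to bound the cost of a multi-item lot-sizing problem is to convexify a few periods at a time. Akartunalı et al. [1] separate over the convex hulls of two-period subproblems. Doostmohammadi and Akartunalı [8] derive explicit inequalities for these subproblems when setup times are zero, and conclude by proposing $k$-period subproblems as the next step. This raises a question that comes before the search for any particular family of cuts. If all $k$-period convex hulls were known completely, how much of the gap would remain?

The difficulty is that neighboring subproblems agree on inventories only on average. Their integer solutions may differ by arbitrarily large stocks, and a shared capacity can make such differences expensive to repair.

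For one machine and zero setup times, we prove three results.

1. With arbitrarily little extra capacity and a fixed number of items, the gap per period vanishes at the rate $1/k$, up to logarithms. The gap is measured in setup costs, and the bound is uniform in the horizon and in all other data.
2. For an odd number $N\ge5$ of items and little extra capacity, this rate cannot be improved beyond the logarithms. Its constant must be exponential in $N$.
3. With no extra capacity, a constant gap can survive every $k$-period inequality, even for three items.

### 1.1 A Formulation with Zero Setup Times

We use the model of [8] with one machine, zero setup times, and production measured in units of capacity. For items $i=1,\dots,N$ and periods $t=1,\dots,T$, the variables $x^i_t$, $y^i_t$ and $s^i_t$ denote production, setup and stock, with $s_0=0$. For a *load* $\theta\ge1$, consider

$$z(\theta)=\min\ \sum_{i,t}\big(f^i_ty^i_t+h^i_ts^i_t\big) \tag{1}$$

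$$\text{s.t.}\quad x^i_t+s^i_{t-1}-s^i_t=d^i_t\qquad\forall i,t \tag{2}$$

$$\sum_i x^i_t\le\theta C_t\qquad\forall t \tag{3}$$

$$x^i_t\le\theta C_t\,y^i_t\qquad\forall i,t \tag{4}$$

$$x,s\ge0,\qquad y\in\{0,1\}^{N\times T}. \tag{5}$$

All data are nonnegative. The original problem has $\theta=1$. We assume that it is feasible, and write

$$z=z(1),\qquad F=\sum_i\max_t f^i_t .$$

### 1.2 Literature Review

The $(\ell,S)$ inequalities [4] describe the uncapacitated single-item problem, and Miller et al. [14] study a single-period relaxation with shared capacity. The experiments of [2] identify single-machine, multi-period subproblems as the main obstacle to better bounds, which led to [1] and [8]. Short time windows are also the basis of the approximate extended formulations of [16] and of the horizon decomposition of [10]. The evidence for the strength of the multi-item window relaxations in these studies is computational.

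The available guarantees concern other relaxations or other models. Bitran and Matsuo [5] bound the error of the decomposition by items, by counting fractional variables in a basic solution. This is the principle behind the duality gap estimates of [3], and we use it as the base case of an induction. It does not by itself handle a decomposition by time, which has $N$ linking constraints for every window. Federgruen et al. [9] prove asymptotic optimality of interval heuristics under conditions on the parameters. The constant-factor results of [12, 13] concern joint setup costs.

The closest general results are those of Dey et al. [7] and Cifuentes et al. [6]. The former give data-independent multiplicative bounds for sparse cutting planes. The latter close the gap of tree-structured decompositions by adding nonlinear consistency constraints on shared binary variables. Here the shared variables are continuous stocks, and only their averages are kept consistent. We know of no earlier convergence rate for $k$-period closures that is independent of demands, capacities and holding costs.

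Allowing slightly more capacity is the idea of resource augmentation from scheduling [11]. Our main external tool is a theorem of Stromquist and Woodall [15] on dividing several measures at once.

Section 2 defines the closures and states the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 2. The k-Period Relaxations

Write $(a,b]=\{a+1,\dots,b\}$. For $W=(a,b]$, let $X_W$ be the set of vectors $\big((x_t,y_t)_{t\in W},(s_t)_{a\le t\le b}\big)$ that satisfy (2)–(5) on $W$ with $\theta=1$. The initial stock $s_a\ge0$ is a variable.

For $|W|=2$, eliminating the first two stock vectors gives the set $X^{2PL}$ of [1, 8] with zero setup times, apart from the coefficient in (4). A tighter coefficient can only raise the bound, so Theorem 2.1 below covers that choice as well.

**Definition 2.1** *Consider the linear relaxation of (1)–(5) with $\theta=1$.*

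- *The **$k$-period bound** $z_k$ is its value when the restriction of the solution to every interval $W$ of at most $k$ periods must lie in $conv(X_W)$.*
- *The **strong $k$-period bound** $\widehat z_k$ is its value after adding two families of inequalities. The first contains every valid inequality whose setup variables come from at most $k$ periods. The second contains every inequality valid for a single-item problem obtained by deleting the other items.*

In the first family the periods need not be consecutive, and the coefficients of $x$ and $s$ are unrestricted. The second family includes the $(\ell,S)$ inequalities. Thus $z_k\le\widehat z_k\le z$. We prove the positive result for $z_k$ and the negative results for $\widehat z_k$, so all three apply to any bound between them.

**Theorem 2.1** *For every feasible instance, every $k\ge1$ and every $0<\delta\le1$,*

$$z(1+\delta)\le z_k+\Gamma F\Big\lceil\frac Tk\Big\rceil,\qquad\text{where}\quad\Gamma=\Big(\frac{1260\,N^3\ln(2k)}{\delta}\Big)^N .$$

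**Theorem 2.2** *Let $m\ge1$, $N=2m+3$, $0<\delta\le1/262$ and $k\ge\lceil1/\delta\rceil^{m+1}$. There are instances with $N$ items, arbitrarily large $T$, constant capacity, setup costs $f^i_t\in\{0,1\}$ and time-varying holding costs, for which*

$$z(1+\delta)\ge\widehat z_k+\frac{(163\,\delta)^{-m}}{750\,N^2}\cdot\frac Tk .$$

**Theorem 2.3** *For every $k\ge1$ there is an instance with three items, $T=112k$, constant capacity, setup costs $f^i_t\in\{0,1\}$ and time-varying holding costs, for which*

$$\widehat z_k\le\frac T2\qquad\text{and}\qquad z\ge\frac{49}{48}\cdot\frac T2 .$$

Setting up every item in every period shows that $z\le z_k+FT$. It is therefore natural to consider the supremum $g$ of $(z(1+\delta)-z_k)/(FT)$ over all instances with $N$ items, $F>0$ and $T\ge k$. In the range of Theorem 2.2 we obtain

$$\frac{(163\,\delta)^{-(N-3)/2}}{750\,N^3\,k}\ \le\ g\ \le\ \frac2k\Big(\frac{1260\,N^3\ln(2k)}{\delta}\Big)^N .$$

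The failure in Theorem 2.3 requires a special capacity level. For a randomly chosen level, the bound converges to the optimum with the *same* capacities.

**Corollary 2.1** *Let $z_k(\theta)$ be the $k$-period bound for the capacities $\theta C_t$. Let $\theta=e^u$, where $u$ is uniform on $[0,\beta]$ and $\beta>0$. For every $0<\delta\le1$,*

$$\mathbb E\big[z(\theta)-z_k(\theta)\big]\le\frac\delta\beta\,z+\Gamma F\Big\lceil\frac Tk\Big\rceil .$$

*For fixed $N$ and $\beta$ and for $k\le T$, the expected gap is therefore $O\big((z+FT)\,k^{-1/(N+1)}\ln^N(2k)\big)$.*

**Proof.** Put $\gamma=\ln(1+\delta)\le\delta$. By Theorem 2.1,

$$z(e^u)-z_k(e^u)\le z(e^u)-z(e^{u+\gamma})+\Gamma F\lceil T/k\rceil .$$

The function $z(\cdot)$ is nonnegative and nonincreasing, so

$$\int_0^\beta\big(z(e^u)-z(e^{u+\gamma})\big)\,du\le\int_0^\gamma z(e^u)\,du\le\delta z .$$

For the last claim take $\delta=k^{-1/(N+1)}$. □

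## 3. Analysis of the k-Period Closure

We show that a convex combination of plans on a window can be replaced by a single plan with the same initial and final stocks, at a small extra cost and load. The plans obtained for consecutive windows then fit together.

First we eliminate the holding costs. Put $p^i_t=\sum_{u\ge t}h^i_u$. By (2) and $s_0=0$, the objective (1) differs from $\sum_{i,t}(p^i_tx^i_t+f^i_ty^i_t)$ by a constant, also at fractional points.

**Definition 3.1** *A **plan** $P$ on $W=(a,b]$ consists of an initial stock $s_a$, productions $x_t\ge0$ and setups $y_t\in\{0,1\}^N$ for $t\in W$, with $y^i_t=1$ whenever $x^i_t>0$. Its other stocks are determined by (2).*

- *$P$ is **feasible for item** $i$ if $s^i_t\ge0$ for $a\le t\le b$.*
- *$P$ has **load** $\theta$ if (3) holds on $W$.*
- *Its **cost** is $c(P)=\sum_{t\in W}\sum_i(p^i_tx^i_t+f^i_ty^i_t)$.*
- *Its **supply** of item $i$ at time $t$ is $S^i_t(P)=s^i_a+\sum_{a<u\le t}x^i_u$.*

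Fix $k$ and $0<\varepsilon\le1/12$. Let $M$ be the least integer with $(1+\varepsilon)^M\ge2k$, and define

$$Q=(4N+2)(M+2),\qquad D_0=2N,\qquad D_j=Q\,(D_{j-1}+3). \tag{6}$$

### 3.1 Slowly Varying Weights

We use the following result of Stromquist and Woodall [15].

> Given $q$ nonatomic probability measures on a compact interval and $\lambda\in[0,1]$, some union of at most $q$ subintervals has measure exactly $\lambda$ under each of them.

Smoothing the indicator function of such a set gives weights that grow slowly and are mostly $0$ or $1$.

**Lemma 3.1** *Let $n\ge1$ and $\lambda\in[0,1]$. Let $\mathcal G\subset\mathbb R^{n+1}$ consist of at most $2N-2$ nonnegative vectors and one arbitrary vector. Then there is $\rho\in[0,1]^{n+1}$ such that:*

1. *$\rho_1=\rho_n=\rho_{n+1}=\lambda$.*
2. *$\sum_r g_r(\rho_r-\lambda)=0$ for every $g\in\mathcal G$.*
3. *For $r\le n$, we have $\rho_{r+1}\le(1+\varepsilon)\rho_r+\varepsilon/k$ and $1-\rho_{r+1}\le(1+\varepsilon)(1-\rho_r)+\varepsilon/k$.*
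4. *All but at most $Q$ indices $r\le n$ satisfy $\rho_r=\rho_{r+1}\in\{0,1\}$.*

**Proof.** If $n\le M+2$, take $\rho\equiv\lambda$. Otherwise let $\omega_u=\omega_0(1+\varepsilon)^{-u}$ for $0\le u\le M$, normalized to have sum one. Since

$$\sum_{u=1}^M(1+\varepsilon)^{-u}=\frac{1-(1+\varepsilon)^{-M}}{\varepsilon}\ge\frac1{2\varepsilon},$$

we have $\omega_0\le2\varepsilon$ and $\omega_M\le\varepsilon/k$. We set

$$\rho_r=\sum_{u=0}^M\omega_u\sigma_{r+u},$$

where $\sigma_v\in[0,1]$, and $\sigma_v=\lambda$ for $v\le M+1$ and for $v\ge n$. Call the remaining indices $v$ free. Property 1 is immediate. Moreover,

$$\rho_{r+1}=(1+\varepsilon)\sum_{u=1}^M\omega_u\sigma_{r+u}+\omega_M\sigma_{r+M+1}\le(1+\varepsilon)\rho_r+\varepsilon/k .$$

The same calculation for $1-\sigma$ completes property 3.

Each equation in property 2 has the form $\sum_{v\text{ free}}\gamma_v(\sigma_v-\lambda)=0$, where $\gamma\ge0$ if $g\ge0$. Split the one signed coefficient vector into its positive and negative parts. It then suffices to satisfy at most $2N$ such equations with $\gamma\ge0$.

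Each nonzero $\gamma$, after normalization, defines a probability measure on $[M+1,n-1]$ that spreads mass $\gamma_v$ uniformly over $[v-1,v]$. Let $U$ be a union of at most $2N$ intervals with measure $\lambda$ under all these measures. For free $v$, let $\sigma_v$ be the length of $U\cap[v-1,v]$. This gives property 2.

The values $\rho_r$ and $\rho_{r+1}$ depend only on $\sigma_r,\dots,\sigma_{r+M+1}$. These indices are all free except for at most $2M+3$ values of $r$. If they are all free and the open interval from $r-1$ to $r+M+1$ contains no endpoint of $U$, then these entries are all $0$ or all $1$. Each of the at most $4N$ endpoints lies in at most $M+2$ such intervals. This proves property 4. □

The additive term $\varepsilon/k$ allows a weight to leave zero. The next lemma shows that the production it requires needs few setups.

**Lemma 3.2** *Let $e_t\ge0$ and $p_t$ be given for at most $k$ periods, and let $0\le\zeta\le\varepsilon/k$. There are numbers $0\le q_t\le\varepsilon e_t$, at most two of them nonzero, with*

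$$\sum_tq_t=\zeta\sum_te_t,\qquad\sum_tp_tq_t\le\zeta\sum_tp_te_t .$$

**Proof.** Minimize $\sum_tp_te_tv_t$ subject to $\sum_te_tv_t=(\zeta/\varepsilon)\sum_te_t$, $\sum_tv_t\le1$ and $v\ge0$. The point $v\equiv\zeta/\varepsilon$ is feasible. An optimal vertex has at most two nonzero coordinates. Put $q_t=\varepsilon e_tv_t$. □

### 3.2 Merging Two Plans

The next proposition is the core of the argument. We divide the window into rounds, in each of which every item turns over its stock. Between rounds, the weights of the two plans can be changed slightly by using the extra capacity. Within a round, the slowest item cannot run out as long as two linear equations hold. Its stock constraints can therefore be dropped, which allows an induction on the number of constrained items.

**Proposition 3.1** *Let $A$ and $B$ be plans of load $\theta$ on an interval $W$ of at most $k$ periods, both feasible for every item of a set $J$ with $|J|=j$. For every $\lambda\in[0,1]$ there are a plan $P$ on $W$ and numbers $\pi_t\in[0,1]$, $t\in W$, with the following properties.*

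*(a) $P$ has the initial and final stocks of $\lambda A+(1-\lambda)B$, and is feasible for every item of $J$.*

*(b) For $i\notin J$, we have $x^i_t(P)=\pi_tx^i_t(A)+(1-\pi_t)x^i_t(B)$ for all $t\in W$, and*

$$\sum_{t\in W}(\pi_t-\lambda)\,x^i_t(A)=\sum_{t\in W}(\pi_t-\lambda)\,x^i_t(B)=0. \tag{7}$$

*(c) $P$ has load $(1+3\varepsilon)^j\theta$, and $c(P)\le\lambda c(A)+(1-\lambda)c(B)+D_jF$.*

**Proof.** We use induction on $j$. The plan $P$ always starts with the stock required in (a). For $i\notin J$, the condition on the final stock then follows from (b).

Let $j=0$. Over all $\pi\in[0,1]^W$ satisfying the $2N$ equations (7), minimize the cost of mixing $A$ and $B$ with weights $\pi_t$ and $1-\pi_t$ in each period $t$. The point $\pi\equiv\lambda$ is feasible, and an optimal vertex has at most $2N$ fractional coordinates. Set up all items in those periods, and use the setups of $A$ or $B$ in the others. The extra cost is at most $2NF$.

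Now let $j\ge1$.

*Step 1: Rounds.* Say that item $i$ *turns over* in $(a,t]$ if

$$\min\{S^i_t(A),S^i_t(B)\}\ge\max\{S^i_a(A),S^i_a(B)\}.$$

Partition $W$ from left to right into rounds $1,\dots,n$. A round $(a,b]$ ends at the first $b>a$ such that every item of $J$ turns over in $(a,b]$, or at the end of $W$ if there is no such $b$.

Consider a round $r<n$, say $(a,b]$, and an item $i\in J$. Call the plan with the larger supply of $i$ at time $b$ the *leader*, breaking ties arbitrarily. Denote its supply by $S^+$ and that of the other plan by $S^-$. For $t\in(a,b]$ define

$$e^i_t=(S^+_t-S^-_b)^+-(S^+_{t-1}-S^-_b)^+ ,$$

where $(v)^+=\max\{v,0\}$. Then $e^i_t$ lies between zero and the leader's production of $i$ in period $t$. Turnover gives $S^+_a\le S^-_b$, so

$$\sum_{t\in(a,b]}e^i_t=S^+_b-S^-_b. \tag{8}$$

*Step 2: Weights.* In round $r$ we will give weight $\rho_r$ to $A$ and weight $1-\rho_r$ to $B$. We call this the $\rho_r$-mixture. For $r<n$ and $i\in J$, let $w_{ri}$ and $w'_{ri}$ be the weights of the leader of round $r$ in the $\rho_r$-mixture and in the $\rho_{r+1}$-mixture. By (8), passing from the first mixture to the second changes the stock of $i$ at the end of round $r$ by $(w'_{ri}-w_{ri})\sum_te^i_t$.

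Let $c_r$ denote the cost incurred in round $r$, and define

$$\Phi(\rho)=\sum_{r\le n}\big(\rho_rc_r(A)+(1-\rho_r)c_r(B)\big)+\sum_{r<n}\sum_{i\in J}(w'_{ri}-w_{ri})\sum_{t\text{ in round }r}p^i_te^i_t .$$

We have $w'_{ri}-w_{ri}=\pm(\rho_{r+1}-\rho_r)$, with a sign that does not depend on $\rho$. Hence $\Phi$ is affine.

Apply Lemma 3.1 with the gradient of $\Phi$ as the arbitrary vector. For each $i\notin J$, include the two vectors that list the production of $i$ in each round under $A$ and under $B$, with last coordinate zero. There are at most $2N-2$ of these. The resulting $\rho$ satisfies

$$\Phi(\rho)=\Phi(\lambda,\dots,\lambda)=\lambda c(A)+(1-\lambda)c(B). \tag{9}$$

*Step 3: Construction.* We build $P$ round by round. We maintain that the items of $J$ enter round $r$ with the stocks of the $\rho_r$-mixture and leave it with those of the $\rho_{r+1}$-mixture. Since $\rho_1=\rho_{n+1}=\lambda$, this gives the final stocks in (a).

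If $\rho_r=\rho_{r+1}\in\{0,1\}$, copy $A$ or $B$ on round $r$, and put $\pi_t=\rho_r$. At most $Q$ rounds remain. Let round $r$, say $(a,b]$, be one of them.

We first modify the restrictions of $A$ and $B$ to this round. If $r=n$, then $\rho_r=\rho_{r+1}$ and we change nothing. If $r<n$, take each $i\in J$ and write $w=w_{ri}$ and $w'=w'_{ri}$. Put $\zeta_i=(w'-(1+\varepsilon)w)^+$. By property 3 of Lemma 3.1, we can write

$$w'-w=\kappa_iw+\zeta_i,\qquad-1\le\kappa_i\le\varepsilon,\qquad0\le\zeta_i\le\varepsilon/k, \tag{10}$$

with $\kappa_i=0$ if $w=0$. Add $\kappa_ie^i_t$ to the leader's production of $i$ in each period of the round.

Call the resulting plans $A^r$ and $B^r$. They have nonnegative production, need no new setups, and have load $(1+\varepsilon)\theta$. They remain feasible for $J$, because the leader's new supply is

$$S^+_t+\kappa_i(S^+_t-S^-_b)^+\ge\min\{S^+_t,S^-_b\},$$

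and both terms of the minimum cover the demand up to period $t$.

Now define $P$ on the round as follows.

- If $b>a+1$, some item $i^*\in J$ does not turn over in $(a,b-1]$. Apply the induction hypothesis to $A^r$ and $B^r$ on $(a,b-1]$, with weight $\rho_r$ and item set $J\setminus\{i^*\}$. Use the productions, setups and numbers $\pi_t$ that it provides.
- In period $b$, produce $\rho_rx_b(A^r)+(1-\rho_r)x_b(B^r)$, set up all items, and put $\pi_b=\rho_r$.
- If $r<n$, apply Lemma 3.2 to $e^i$, $p^i$ and $\zeta_i$ on this round, for each $i\in J$. Add the resulting amounts $q^i_t$ to the production of $i$, with at most two extra setups.

*Step 4: Feasibility.* We first ignore the amounts $q^i_t$, which only increase stocks. On $(a,b-1]$, the items of $J\setminus\{i^*\}$ are feasible by induction.

Consider $i^*$ and drop its superscript. By symmetry, assume $S_a(A)\ge S_a(B)$. Since $i^*$ does not turn over in $(a,b-1]$,

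$$S_{b-1}(B)<S_a(A). \tag{11}$$

The production of $i^*$ under $B$ was not modified before period $b$. Indeed, if $B$ is the leader at time $b$, then $S^-_b=S_b(A)>S_{b-1}(B)$, so $e_t=0$ for $t<b$.

Property (b) of the inductive call now applies to $i^*$. By (7),

$$\sum_{a<u<b}\pi_ux_u(B)=\rho_r\big(S_{b-1}(B)-S_a(B)\big).$$

Hence, for $a\le t<b$,

$$\begin{aligned}
S_t(P)&\ge\rho_rS_a(A)+(1-\rho_r)S_a(B)+\sum_{a<u\le t}(1-\pi_u)x_u(B)\\
&\ge S_t(B)+\rho_r\big(S_a(A)-S_a(B)\big)-\rho_r\big(S_{b-1}(B)-S_a(B)\big)\\
&\ge S_t(B),
\end{aligned}$$

where the last inequality is (11). As $B$ is feasible for $i^*$, so is $P$ up to time $b-1$.

At times $b-1$ and $b$, the items of $J$ have the stocks of $\rho_rA^r+(1-\rho_r)B^r$, which are nonnegative. For $r<n$, once the amounts $q^i_t$ are added, the stock of $i$ at time $b$ differs from that of the original $\rho_r$-mixture by $(\kappa_iw+\zeta_i)\sum_te^i_t$. By (8) and (10), it is the stock of the $\rho_{r+1}$-mixture. For $r=n$ the two mixtures coincide. This proves (a).

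Items outside $J$ were never modified. On each round $r$ they satisfy (7) with $\rho_r$ in place of $\lambda$. Summing over the rounds and using property 2 of Lemma 3.1 proves (b).

*Step 5: Load and cost.* In each period, $\sum_iq^i_t\le\varepsilon\sum_i\big(x^i_t(A)+x^i_t(B)\big)\le2\varepsilon\theta C_t$. The load is therefore at most

$$(1+3\varepsilon)^{j-1}(1+\varepsilon)\theta+2\varepsilon\theta\le(1+3\varepsilon)^j\theta .$$

A copied round costs exactly its contribution to $\Phi(\rho)$. In any other round, by (10) and Lemma 3.2, the cost of $\rho_rA^r+(1-\rho_r)B^r$ plus $\sum_{i,t}p^i_tq^i_t$ is at most that contribution. In addition we pay at most $D_{j-1}F$ in the inductive call, $F$ in period $b$, and $2F$ for the extra setups. Now (6) and (9) give (c). □

### 3.3 Rounding a Point of the Closure

**Proof of Theorem 2.1.** Put $\varepsilon=\delta/(12N^2)$. Take a point attaining $z_k$, and partition the horizon into $\lceil T/k\rceil$ intervals of at most $k$ periods.

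On each interval, the point is a convex combination of plans of load $1$ that are feasible for all items. Apply Carathéodory's theorem to the vectors in $\mathbb R^{2N+1}$ formed by initial stock, final stock and cost. We obtain a combination of at most $2N+2$ of these plans with the same three averages.

Merge the plans in pairs by Proposition 3.1, with $J$ the set of all items and $\lambda$ given by their relative weights. Each merged plan receives the sum of the two weights. After $\lceil\log_2(2N+2)\rceil\le2N$ stages, one plan remains. Each stage preserves the average boundary stocks, multiplies the load by at most $(1+3\varepsilon)^N$, and raises the average cost by at most $D_NF$. The final plan thus has extra cost at most $2ND_NF$ and load at most $e^{6\varepsilon N^2}=e^{\delta/2}\le1+\delta$.

The plans for consecutive intervals have matching stocks. Together they form a solution of (2)–(5) with $\theta=1+\delta$.

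It remains to bound the constant. We have $\ln(1+\varepsilon)\ge12\varepsilon/13$ and $\varepsilon^{-1}\ln(2k)\ge12\ln2$. Hence $M+2\le1.5\,\varepsilon^{-1}\ln(2k)$, and

$$Q+1\le7N(M+2)\le126\,N^3\delta^{-1}\ln(2k).$$

By (6), $D_j+3\le(Q+1)(D_{j-1}+3)$. Therefore

$$2ND_N\le2N(2N+3)(Q+1)^N\le\big(10(Q+1)\big)^N\le\Gamma .\qquad\square$$

The exponential factor is caused by stock that is held for a long time. It disappears if the items have a bounded shelf life.

**Proposition 3.2** *Let $G\ge1$ be an integer. Add the constraints $s^i_t\le d^i_{t+1}+\dots+d^i_{t+G}$, with zero demand after period $T$, to both (1)–(5) and the sets $X_W$. For a feasible instance of this model and $0<\delta\le1$,*

$$z(1+\delta)\le z_k+\frac{4G}\delta\,F\Big\lceil\frac Tk\Big\rceil .$$

**Proof.** On an interval $(a,b]$ of the partition above, write the optimal point as the expectation of a random plan $P$. Serve demand first in, first out, and let $x^i_{tu}(P)$ be the amount produced in period $t$ for period $u$. It vanishes unless $t\le u\le t+G$. Define

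$$w(u)=\min\Big\{1,\ \frac\delta G\big(\min\{u-a-G,\ b+1-u\}\big)^+\Big\}.$$

Start with the average initial stock, and produce $w(u)x^i_{tu}(P)+(1-w(u))\,\mathbb E[x^i_{tu}]$ in period $t$ for period $u$.

If $w(u)>0$, then $a+G<u\le b$, so every plan produces all of $d^i_u$ inside the interval. The total produced for each $u$ therefore equals its average. It follows that the new plan is feasible, respects the shelf life, and has the average final stock.

The function $w$ varies by at most $\delta$ on $[t,t+G]$, so the load is at most $1+\delta$. Use the setups of $P$ in the periods $t$ where $w\equiv1$ on $[t,t+G]$. Set up all items in the other periods, of which there are at most $2(G+G/\delta)\le4G/\delta$. Expected production is unchanged, so some outcome has extra cost at most $4GF/\delta$. □

## 4. Limits of All k-Period Inequalities

Both lower bounds use one family of instances. It has two production patterns that are equally cheap on any $k$ periods. The demands require both patterns, and changing from one to the other is expensive in one direction.

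### 4.1 A Family of Instances

The parameters are integers $m\ge0$, $K\ge2$ and $V\ge1$, a multiple $L\ge2k$ of $K^m$, and a number $0<\eta\le1/2$. Put $n=2m+1$.

Periods $2r-1$ and $2r$ form *pair* $r$, and $n$ consecutive pairs form a *tick*. The horizon consists of $2LV$ ticks. Thus there are $R=2nLV$ pairs and $T=2R$ periods. All capacities equal $1$.

Put $G_j=K^j$ for $1\le j\le m$, and $G_{m+1}=2L$. For each $j\le m+1$, partition the horizon into *$j$-blocks* of $G_j$ ticks. These partitions are nested.

Some stocks are called *forbidden*. They have a large holding cost $H$, chosen below, and all other holding costs are zero. There are $n+2=2m+3$ items.

- The **blocker** has demand $1$ in every even period and setup cost $1$. Its stock is forbidden at the end of even periods.
- The **link** has demand $1-\eta$ in periods $3,5,\dots,T-1$ and setup cost $0$. Its stock is forbidden at the end of odd periods and of period $T$.
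- There are $n$ **counters**, and the $c$-th pair of every tick is reserved for counter $c$.

The demand of a counter is given by disjoint *jobs*. A job is an interval of ticks with a demand in its last period. The counter's stock is forbidden at the end of period $t$ unless $t$ and $t+1$ belong to the same job. In each tick of a job, one period of the reserved pair is a *slot*. A counter has setup cost $0$ in its own slots and $1$ elsewhere. The jobs are as follows.

- For $1\le j\le m$, every two consecutive $j$-blocks form a job with demand $\eta G_j$. Its slots are even periods in the first block and odd periods in the second. For each $j$, these jobs are assigned alternately to two counters.
- The remaining counter is the *top counter*. Each half of an $(m+1)$-block is one of its jobs, with demand $\eta L/2$. The slots are even in the first half and odd in the second.

We say that a pair is in *state* $1$ if the blocker is produced entirely in its odd period, and in *state* $0$ if it is produced entirely in its even period. The other period of the pair is then *free*.

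**Proposition 4.1** *The instance has a solution of load $1$ without forbidden stock, and $\widehat z_k\le R$.*

**Proof.** Consider the following point.

- The blocker has $x_t=y_t=1/2$ in all periods.
- The link has $y_t=1$ in all periods, $x_t=(1-\eta)/2$ for $2\le t\le T-1$, and $x_1=x_T=0$.
- Each counter has $y_t=1$ and $x_t=\eta/2$ in its slots, and $x_t=y_t=0$ elsewhere.

This point has no forbidden stock and costs $R$. The blocker's part is the average of two integer schedules, and the other parts are integer schedules. Hence all single-item inequalities hold.

Let $W$ be any set of at most $k$ periods. For $u\in\{0,1\}$ we construct a solution $P^u$ of load $1$. Put every pair in state $u$, and produce each link demand in the free period in which it is due or the free period just before. Every free period then has at least $\eta$ spare capacity. Each counter other than the top counter produces $\eta$ in each of its free slots. This meets its demands exactly.

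Now take a job of the top counter. Suppose that $w\le k\le L/2$ of its $L$ reserved pairs meet $W$, and put $\alpha=L/(2(L-w))\in[1/2,1]$.

*Case I: its slots are free.* Produce $\eta$ in the slots of the $w$ pairs that meet $W$. In each other reserved pair, produce $(1-\alpha)\eta$ in the slot and move $\alpha\eta$ units of the blocker into the slot.

*Case II: its slots are not free.* Produce nothing in the $w$ pairs that meet $W$. In each other reserved pair, move $\alpha\eta$ units of the blocker to the free period and produce $\alpha\eta$ in the slot.

In both cases the capacities are respected and the job receives $\eta L/2$. Give the blocker a setup wherever it is produced, and give the other items the setups of the point above.

The average of $P^0$ and $P^1$ agrees with that point in all coordinates, except for blocker setups in pairs that do not meet $W$. So the point lies in the linear relaxation and satisfies every valid inequality whose setup variables come from $W$. □

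All schedules in this proof end with zero stock. The proposition therefore remains true when the coefficient in (4) is reduced to the remaining demand, as in [8].

For the rest of the section, fix $0\le\delta<1/4$. For each of the finitely many feasible setup vectors, the least total forbidden stock at load $1+\delta$ is either zero or a positive constant. By Proposition 4.1, we may thus choose $H$ so large that an optimal solution of load $1+\delta$ has no forbidden stock. Fix such a solution. It sets up the blocker in every pair, so

$$z(1+\delta)=R+E\qquad\text{with }E\ge0 .$$

Call a pair *dirty* if it contains two blocker setups, or a setup of a counter outside that counter's slots. Otherwise call it *clean*. There are at most $E$ dirty pairs, and every clean pair has a state.

For $0\le r\le R$, *junction* $r$ consists of those of the periods $2r$ and $2r+1$ that exist. For $1\le r<R$, exactly $1-\eta$ units of the link are produced in junction $r$.

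### 4.2 The Gap with Exact Capacities

**Proof of Theorem 2.3.** Take $\delta=0$, $m=0$, $L=2k$, $\eta=1/L$ and $V=14$. There are three items, $R=28L$ and $T=112k$.

Let $v_r\in[0,1]$ be the blocker's production in period $2r-1$, and let $q_r$ be the counter's production in junction $r$. The capacity of that junction gives

$$q_r+v_{r+1}-v_r\le\eta\qquad(1\le r<R). \tag{12}$$

In a clean pair $v_r\in\{0,1\}$. So by (12), $v$ can increase only at a junction next to a dirty pair, and then by at most $\eta$. Its total increase is at most $2\eta E$, and its total decrease is at most $1+2\eta E$.

Sum (12) over the junctions $1\le r<R$ next to dirty pairs, and allow one unit each for periods $1$ and $T$. This shows that the counter's production in dirty pairs is at most

$$2\eta E+(1+2\eta E)+2=3+4\eta E .$$

Consider the $V$ blocks of $2L$ pairs. If a block contains clean pairs of both states, then $v$ varies by at least $1$ within it. There are at most $1+4\eta E$ such blocks.

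In any other block, one of the two jobs has each of its slots in clean pairs filled by the blocker. Its whole demand $\eta L/2=1/2$ must then be produced in dirty pairs. There are at most $6+8\eta E$ such blocks.

Hence $14\le7+12\eta E$, so $E\ge7L/12=R/48$. Together with Proposition 4.1 and $R=T/2$, this proves the theorem. □

### 4.3 The Gap with Extra Capacity

**Proof of Theorem 2.2.** Take $\eta=1/2$ and $K=\lceil1/\delta\rceil$. Let $L$ be the least multiple of $K^m$ with $L\ge2k$. Since $k\ge K^{m+1}$,

$$L\le3k,\qquad G_j\ge\delta^{-j}\quad(j\le m+1),\qquad G_j\le\delta\,G_{j+1}\quad(j\le m).$$

*Step 1: Most ticks are regular.* Call junction $r$ *good* if pairs $r$ and $r+1$ both exist, are clean, and have the same state.

A clean pair in state $0$ cannot be followed by a clean pair in state $1$, since their junction would leave only $2\delta<1/2$ for the link. So each of the at most $E+1$ maximal runs of clean pairs contains at most one change of state. Counting also the two ends of the horizon and the junctions next to dirty pairs, at most $3E+3$ junctions are not good.

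Call a tick *regular* if all junctions meeting it are good. The number $\nu$ of irregular ticks satisfies

$$\nu\le6(E+1). \tag{13}$$

Let $u_\tau$ be the common state of the pairs of tick $\tau$ if it is regular, and let $u_\tau=0$ otherwise. Adjacent regular ticks have the same state.

Measure the production of counters in units of $\eta=1/2$. In a regular tick, a counter is produced only in its slot. A slot that is not free has at most $\delta$ spare capacity. A good junction has at most $(2+2\delta)-1-1/2$ spare capacity. In any tick, the capacity left by the blocker is at most $2n(1+\delta)-n\le2n$. So in tick $\tau$ of one of its jobs, a counter produces at most

$$u_\tau+4\delta\ \text{ units if the slot is even},\qquad1-u_\tau+4\delta\ \text{ units if it is odd}, \tag{14}$$

plus $4n$ units if the tick is irregular.

*Step 2: Block averages increase slowly.* Fix $j\le m$. Let $a_c$ be the average of $u$ on the $c$-th $j$-block, and let $\nu_c$ be its number of irregular ticks. The job on blocks $c$ and $c+1$ needs $G_j$ units. By (14),

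$$a_{c+1}-a_c\le8\delta+\frac{4n(\nu_c+\nu_{c+1})}{G_j}. \tag{15}$$

Put $\varphi(a)=\min\{a,1-a\}$. For $j\le m+1$, let $\psi_j$ be the sum, over all $j$-blocks, of $\varphi$ applied to the block average of $u$. The sequence $u$ is constant on any block without irregular ticks, so $\psi_1\le\nu$.

*Step 3: A recursion for $\psi_j$.* For $j\le m$, call a $j$-block *low* if its average is at most $1/4$, and *high* if its average is at least $3/4$. An *ascent* consists of a low block, then some number $q\ge0$ of blocks that are neither low nor high, and then a high block. Descents are defined symmetrically.

Sum (15) along an ascent. Since $8\delta\le1/4$, we obtain

$$\frac14\le8\delta q+\frac{4n}{G_j}\sum_c(\nu_c+\nu_{c+1}),$$

where $c$ ranges over the steps of the ascent. Different ascents have disjoint steps, and at most $4\psi_j$ blocks are neither low nor high. The number $\Lambda$ of ascents therefore satisfies

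$$\Lambda\le128\,\delta\psi_j+32\,n\nu/G_j .$$

Ascents and descents alternate. So at most $2\Lambda+1$ of the $(j+1)$-blocks contain both a low and a high $j$-block. Each of them contributes at most $1/2$ to $\psi_{j+1}$.

If a $(j+1)$-block contains no low $j$-block, then $1-a_c\le3\varphi(a_c)$ for each of its $j$-blocks. Its contribution to $\psi_{j+1}$ is then at most three times the average of these values $\varphi(a_c)$. The same holds if it contains no high block. Together, these blocks contribute at most $3\psi_jG_j/G_{j+1}\le3\delta\psi_j$. Hence

$$\psi_{j+1}\le131\,\delta\psi_j+32\,n\nu\,\delta^j+\tfrac12 .$$

Since $131\delta\le1/2$ and $\psi_1\le\nu$, induction gives $\psi_j\le n\nu(163\delta)^{j-1}+1$. In particular,

$$\psi_{m+1}\le n\nu\,(163\delta)^m+1. \tag{16}$$

*Step 4: The top counter needs both states.* Take an $(m+1)$-block with average $a$ and with $\nu'$ irregular ticks. Each of its two top jobs needs $L/2$ units. By (14), both $a$ and $1-a$ are at least $1/4-2\delta-2n\nu'/L$. Summing over the $V$ blocks gives

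$$\psi_{m+1}\ge V/5-2n\nu/L. \tag{17}$$

Now $2/L\le4\delta^{m+1}\le(163\delta)^m$. Combining (13), (16) and (17), we get

$$V/5-1\le12\,n\,(E+1)(163\delta)^m .$$

Finally, $V=T/(4nL)\ge T/(12nk)$ and $n\le N$. For all sufficiently large $V$ it follows that

$$E\ge\frac{(163\delta)^{-m}}{750\,N^2}\cdot\frac Tk .$$

Proposition 4.1 completes the proof. □

## 5. Conclusions

For one machine and zero setup times, the worst-case value of longer windows depends on whether capacities are exact. With exact capacities, no family of inequalities on the setups of $k$ periods can make the gap uniformly small. With any positive tolerance and a fixed number of items, consecutive windows already reduce the gap per period at the rate $1/k$, up to logarithms. The constant must be exponential in the number of items in general, but it is independent of that number when shelf life is bounded.

These are worst-case statements. Theorem 2.1 is informative only for large $k$, so it does not explain the good behavior observed for $k=2$ in [1, 8]. Its proof is an existence argument, and we claim no running time.

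Several questions remain. The exponent of $1/\delta$ lies between $(N-3)/2$ and $N$ for odd $N\ge5$, and we do not know its exact value or whether the logarithms are needed. Our lower bounds use time-varying costs, and stationary costs may allow a smaller constant. Finally, the rounding sets up every item in a small number of periods. Positive setup times may make this impossible, so that case needs a different argument.
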